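# A Squared-Logarithm Law for Learning in Monotone Games without a Common Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bidders in online markets revise their bids on schedules of their own. We ask how much this slows down equilibrium learning in monotone games when players cannot see a global clock and are only known to move at least once every $B$ stages. For stationary linear rules with arbitrary memory, we show that the best possible rate is $t^{-\Theta(1/\log^2B)}$. The upper bound holds for the last iterate in every smooth monotone game, with constraints, and does not depend on the number of players. The lower bound also applies to rules tuned to a condition number $\kappa$: they need $\kappa^{\Omega(\log^2B)}$ stages, compared with $O(\kappa)$ under a common clock. A payoff-based version of our policy has no regret and converges with probability $1$ when rewards arrive summed, without time stamps, and after unbounded delays.

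## 1. Introduction

Convergence results for learning in games usually assume that all players agree on the current round. This is a strong assumption in online advertising. One bidder may update every second and another every hour, and their speeds change with traffic. It is therefore natural to ask what a common clock is worth.

**Context.** Héliou, Mertikopoulos and Zhou (2020) showed that their GOLD policy has no regret and converges to Nash equilibrium in strictly monotone games, even with unbounded reward delays. GOLD queues incoming rewards and releases one per round. This keeps the players in step: they update in almost every round, with step-sizes indexed by the same counter.

We remove the counter. An adversary decides when each player moves, subject only to a bound $B$ on the time between moves, and players can count only their own moves. Gradient play can then fail in a strongly monotone two-player game with $B=2$ (Example 1). Our question is: *how does the best achievable rate of convergence depend on $B$?*

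**Our contributions.** We show that asynchrony changes the *exponent* of the rate, and we determine the order of that exponent for stationary linear rules.

First, we analyze a policy called *self-averaging in local time* (SALT), in which each player takes a gradient step from a heavy-tailed average of their past actions. Its last iterate converges at rate $t^{-c/\log^2(2B)}$ in every monotone game. Thus $(2B/\varepsilon)^{O(\log^2(2B))}$ stages suffice for relative accuracy $\varepsilon$, whatever the number of players.

Second, we prove a matching lower bound. A stationary linear rule that does better is exponentially unstable in some strongly monotone quadratic game under some periodic schedule. The class includes gradient play, optimistic methods and momentum methods with constant parameters, as well as rules with infinite memory.

Third, we extend SALT to delayed rewards without time stamps, a case that Héliou et al. left open even with a common clock.

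**Related work.** Our timing model is the partial asynchronism of Bertsekas and Tsitsiklis (1989), without communication delays. Outside optimization, the classical convergence results rest on max-norm conditions (Chazan and Miranker, 1969). The closest work on games is that of Wang, Yi, Zavlanos and Johansson (2025), who use the same schedules. They obtain rates under quasidominance, a diagonal dominance condition that is much stronger than monotonicity.

Coordinate methods for general monotone problems use random activation (Peng et al., 2016; Nguyen-Trung and Tran-Dinh, 2025), a cyclic order (Wei et al., 2026), or a coordination step (Combettes and Eckstein, 2018). Step-sizes of order $1/k$ can balance unequal clocks (Borkar, 1998), but they accumulate only $O(\log t)$ total step length. Later work on delayed feedback keeps the global round (Bistritz et al., 2022; Ryabchenko et al., 2026; Esposito et al., 2026). With a common clock, the last iterate can converge at rate $1/t$ (Cai and Zheng, 2023).

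Several of our tools are classical.

- Iterating from an average of past points goes back to Mann (1953), and the robustness of fractional integrators to changes in gain to Bode (1945).
- We use monotonicity across pairs of times in the manner of Zames and Falb (1968).
- Our norm is suggested by the behavior of $H^{1/2}$ under changes of variable (Nag and Sullivan, 1995) and its relation to quadratic variation (Peetre, 1976).
- Stationary linear rules are a standard class for lower bounds (Arjevani et al., 2016; Golowich et al., 2020). Our construction is inspired by the logarithmic growth of triangular truncation (Kwapień and Pełczyński, 1970), which Oswald (1994) used to study Gauss–Seidel iterations.

## 2. The model

### 2.1. The general framework

Time runs in stages $t=1,2,\dots$, which the agents do not observe. A focal agent wakes up at stages $t_1<t_2<\cdots$, and we put $t_0=0$. At the $k$-th wake-up the agent picks an action from a compact convex set with nonempty interior. That action stays in force until the next wake-up.

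**Assumption 1.** Schedules are fixed in advance and satisfy $t_{k+1}-t_k\le B$. They are otherwise arbitrary.

We call such a sequence a *$B$-schedule*, and we consider two kinds of feedback.

- *Gradient feedback.* Just before the $k$-th move, the agent sees their current payoff gradient $v_k$.
- *Anonymous payoffs.* The $k$-th move generates a reward, which is paid after move $k+d_k$. After each move, the agent sees only the sum of the rewards paid at that time.

**Assumption 2.** We have $0\le d_k\le d\,k^\alpha$ for some $d>0$ and $\alpha\in[0,1)$. Whether a reward is paid at a given stage may depend on the play up to that stage.

### 2.2. Multi-agent considerations

There are $N$ players, each with their own schedule and action set $\mathcal X^i$. Let $\mathcal X=\prod_i\mathcal X^i$. The payoff $u^i$ is Lipschitz smooth on $\mathcal X$ and concave in $x^i$, and we write $V^i=\nabla_{x^i}u^i$.

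Let $X_t$ be the profile in force after the moves of stage $t$. Player $i$'s gradient feedback is $v_k=V^i(X_{t_k-1})$, and their $k$-th reward is $u^i(X_{t_k})$.

Following Rosen (1965), we assume that for some weights $\lambda^i>0$ the game is *monotone*:
$$\langle V(x')-V(x),x'-x\rangle\le0,\qquad\text{where }\langle x,y\rangle=\sum_i\lambda^i\langle x^i,y^i\rangle .$$
Strict inequality for $x\ne x'$ is Rosen's diagonal strict concavity (DSC). In the associated norm $|\cdot|$, let $R$ be the diameter of $\mathcal X$ and $L$ a Lipschitz constant of $V$.

### 2.3. Regret and equilibrium

In the unilateral setting, an agent faces a fixed sequence of concave payoff functions $u_k$ that are uniformly bounded, Lipschitz and Lipschitz smooth. If the agent plays $\hat x_k$, the mean regret is
$$\overline{\mathrm{Reg}}(T)=\max_x\ \mathbb E\sum_{k\le T}[u_k(x)-u_k(\hat x_k)].$$
In a game, with $\mathrm{NC}(x)$ the normal cone to $\mathcal X$ at $x$, we use
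$$\mathrm{res}(x)=\mathrm{dist}(V(x),\mathrm{NC}(x)),\qquad \mathrm{Gap}(x)=\max_{x'\in\mathcal X}\langle V(x),x'-x\rangle\le R\,\mathrm{res}(x).$$
Both vanish exactly at Nash equilibria. The gap bounds the weighted sum of the players' gains from deviating.

**Example 1 (Gradient play needs a clock).** Let $V(x)=(-\epsilon x^1-x^2,\ x^1-\epsilon x^2)$ on $[-1,1]^2$. Both players run projected gradient ascent with step $k^{-c}$ at their $k$-th move, where $0<c<1$. While $x^1x^2>0$, player 2 wakes at every stage and player 1 at every other stage. Otherwise the roles are reversed.

The counters differ by a factor of at most $2+o(1)$. So the ratio of the faster to the slower step length per stage lies in $[2^{1-c},2^{1+c}]$, up to $o(1)$. In the corresponding linear flow with $\epsilon=0$, each quarter-turn multiplies $|x|$ by the square root of this ratio. A quarter-turn takes $O(t^c)=o(t)$ stages, so near the origin the iteration follows the flow with relative error $o(1)$. For small $\epsilon>0$, every late quarter-turn near the origin therefore expands by a fixed factor. Nonzero profiles stay nonzero, so play does not converge to the equilibrium $0$.

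## 3. The SALT algorithm

### 3.1. Clocks

Speeding up a gradient learner by a factor $B$ multiplies its effective step-size by $B$. For a fractional integrator of order $\beta$, the factor is only $B^\beta$. This suggests taking $\beta$ small. Define
$$1-(1-z)^\beta=\sum_{m\ge1}w_mz^m,\qquad w_m=\frac\beta m\prod_{j<m}\Big(1-\frac\beta j\Big)\le\beta m^{-1-\beta}.$$
These weights are positive and decreasing, and they sum to $1$. With $\Pi$ the Euclidean projection and $x_k=x_0$ for $k<0$, the policy is
$$x_k=\Pi\Big(\sum_{m\ge1}w_mx_{k-m}+\eta v_k\Big).\tag{SALT}$$
We use $\beta(B)=c_0/\log_2^2(2B)$, where $c_0\le1/2$ is an absolute constant fixed in Lemma 1. One logarithm accounts for unequal speeds. The second is needed because the speeds can change.

### 3.2. Learning with anonymous payoffs

We combine the one-point estimator of Flaxman et al. (2005) with the device of holding an action until delays wash out (cf. Cesa-Bianchi et al., 2018). Suppose that the agent's action set lies in $\mathbb R^n$ and contains the ball of radius $\varrho$ around $p$. Set $q=\lceil7/(1-\alpha)\rceil$ and $\beta=\beta(6B^2)$.

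**Algorithm 1 (payoff-based SALT).** In epoch $e=1,2,\dots$, with pivot $x_{e-1}$:

1. For $j=1,\dots,e^4$, run a *probe*: draw $Z_j$ uniformly from the unit sphere and play $(1-1/e)x_{e-1}+(p+\varrho Z_j)/e$ for $e^q$ wake-ups.
2. Let $\hat U_j$ be the total amount received during probe $j$, divided by $e^q$.
3. Set $\hat v_e=(n/\varrho)\,e^{-3}\sum_j\hat U_jZ_j$.
4. Set $x_e=\Pi\big(\sum_mw_mx_{e-m}+\eta_e\hat v_e\big)$, where $\eta_e=e^{-\beta/8}$.

## 4. Analysis and guarantees

### 4.1. Statement and discussion of main results

We begin with gradient feedback.

**Theorem 1.** *Suppose that all players of a monotone game follow (SALT) with $\beta=\beta(B)$ and $\eta=1/(8BL)$. Under Assumption 1,*
$$\mathrm{res}(X_t)\le(2B)^C\,LR\;t^{-\beta/2}\qquad\text{for all }t\ge B,$$
*where $C$ is an absolute constant.*

For the lower bound, let $\mathcal G_\kappa$ be the class of games with any finite number of players, actions in $\mathbb R$, and $V(x)=-Ax$, where $\|A\|\le1$ and $(A+A^\top)/2\succeq I/\kappa$. A *stationary linear rule*, used by all players, has the form
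$$x_k=x_0+\sum_{j=1}^kh_{k-j}v_j$$
for an arbitrary real sequence $(h_m)$. Without constraints, (SALT) is the case $\sum_mh_mz^m=\eta(1-z)^{-\beta}$.

Call a rule *$(\kappa,B)$-stable* if, in every game of $\mathcal G_\kappa$ and under all periodic $B$-schedules, starting at equilibrium and altering finitely many observations gives $\limsup_t|X_t|^{1/t}\le1$. This asks only that a rounding error should not grow exponentially.

**Theorem 2.** *There are absolute constants $c,C,B_0>0$ such that the following holds for all $B\ge B_0$ and every stationary linear rule.*

*(a) Suppose that $\kappa\ge B^C$ and the rule is $(\kappa,B)$-stable. Then, in some one-player game of $\mathcal G_\kappa$ with $X_0=1$ and a move at every stage, $X_t\ge1/4$ for some $t\ge\kappa^{c\log^2B}$.*

*(b) Suppose that the rule is $(\kappa,B)$-stable for every $\kappa$. If $X_t=O(t^{-\gamma})$ in the game $V(x)=-x/2$, with $X_0=1$ and a move at every stage, then $\gamma\le C/\log^2B$.*

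Together, the two theorems give the law in the title.

**Corollary 1.** *Let $\gamma_*(B)$ be the supremum of the exponents $\gamma$ for which some stationary linear rule achieves $|X_t|=O(t^{-\gamma})$ in every game of $\bigcup_\kappa\mathcal G_\kappa$, under all $B$-schedules, from every initial profile, and despite finitely many altered observations. Then*
$$\gamma_*(B)=\Theta(1/\log^2B)\qquad\text{as }B\to\infty .$$

For comparison, with a common clock the optimistic gradient method reaches accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ stages (Gidel et al., 2019).

Theorem 2 has two further consequences. First, a convergent linear rule with a finite-dimensional state converges geometrically in the game of part (b). Such a rule must therefore be unstable in some other game, so unbounded memory is necessary.

Second, the theorem constrains nonlinear autonomous rules with a finite-dimensional state and $C^1$ updates. Suppose that a rest state of such a rule is Lyapunov stable in all the games and schedules above. Then its period maps have spectral radius at most $1$. Its linearization is therefore $(\kappa,B)$-stable and obeys the same bounds.

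Our last result concerns payoff-based feedback.

**Theorem 3.** *Let $\gamma=\beta(6B^2)/(8(q+5))$, which is of order $(1-\alpha)/\log^2(2B)$. Under Assumptions 1 and 2:*

*(a) Algorithm 1 has $\overline{\mathrm{Reg}}(T)=O(T^{1-\gamma})$.*

*(b) If all players of a monotone game follow it, then $\mathrm{Gap}(X_t)=O(t^{-\gamma})$ with probability $1$. Under DSC, play converges almost surely to the unique Nash equilibrium.*

The constants in Theorem 3 depend on the problem data. Its regret exponent is weaker than the one GOLD attains with time stamps.

### 4.2. Analysis and sketch of proof

Extend each schedule by $t_k=k$ for $k<0$, and let $k(t)=\max\{k:t_k\le t\}$. For a signal $f$ on $\mathbb Z$, set
$$T_mf(t)=f(t_{k(t)-m}),\qquad \mathcal Df=f-\sum_mw_mT_mf,\qquad Df(t)=f(t)-f(t-1).$$
On profiles, these operators act on each player's component with that player's schedule. Let $\Lambda$ be the Fourier multiplier $|2\sin(\omega/2)|$, that is,
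$$\Lambda f(t)=\sum_{s\ne t}\mu_{t-s}\,(f(t)-f(s)),\qquad\mu_n=\frac4{\pi(4n^2-1)}>0 .$$
Write $\|f\|_s=\|\Lambda^sf\|_{\ell^2}$ and $\|f\|_\pm=\|f\|_{(1\pm\beta)/2}$. In particular, $\|f\|_1=\|Df\|_0$.

**Convergence analysis.** The main step is to find a single quadratic form for which $\mathcal D$ is positive under every clock.

**Lemma 1.** *If $c_0$ is small enough and $\beta=\beta(B)$, then $\langle\mathcal Df,\Lambda f\rangle\ge\frac12\|f\|_+^2$ for every $f\in\ell^2$ and every two-sided $B$-schedule.*

Since $\mu_n>0$, monotonicity gives an inequality in the opposite direction. Localizing both in time yields a pointwise bound.

**Lemma 2.** *Let $\beta=\beta(B)$ and give each player a two-sided $B$-schedule. Let $X:\mathbb Z\to\mathcal X$, let $\mathcal M$ be a monotone set-valued operator, and let $J,W\ge1$ be integers. Suppose that, whenever $|t-t_*|<W$,*
$$Y_t:=E_t-\mathcal DX_t\in\mathcal M(X_t),\qquad|E_t|\le\varepsilon+\frac1{8J}\sum_{j=0}^{J-1}|DX_{t-j}| .$$
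*Then $|Y_{t_*}|\le(2BJ)^C\big(RW^{-\beta/2}+\varepsilon\sqrt W\big)$, where $C$ is an absolute constant.*

**Lower bound.** Define the formal power series
$$K(z)=\sum_{m\ge0}h_mz^{m+1},\qquad S_a=\frac{aK}{1+aK}=\sum_{m\ge1}s_mz^m .$$
Consider a player who is pulled towards a target by a quadratic payoff with curvature $a$. Then $S_a(1-1/H)$ measures the fraction of the distance covered in about $H$ moves. Stability forces this fraction to change very slowly with $H$.

**Lemma 3.** *Let $Q$ be a sufficiently large integer, let $B\ge Q^{22}$, and let the rule be $(\kappa,B)$-stable. For $a\in[2/\kappa,1/2]$, the series $S_a$ is analytic and bounded by $2$ on the unit disc. Moreover, for every integer $j\ge28$,*
$$|S_a(z)-S_a(z')|\le\frac{30}{\log Q}\qquad\text{for all }z,z'\in[1-Q^{-j},\,1-Q^{-j-1}].$$

To prove this, we give each player a burst of wake-ups just as their target reaches a logarithmic spike. The player then holds the value learned during the burst, which produces a sawtooth. A sawtooth of height $1$ and a spike of height $\log Q$ have Fourier coefficients of comparable size. A monotone interaction can therefore turn the former back into the latter, amplifying the signal.

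Thus multiplying the time scale by $Q$ changes $S_a$ by only $O(1/\log Q)$, and halving $a$ costs a factor $Q^{\Omega(\log Q)}$ in time.

## 5. Concluding remarks

Monotonicity alone gives a polynomial, dimension-free rate without a common clock, and for stationary linear rules the best exponent has order $1/\log^2B$. We have not optimized the absolute constants, which are poor.

Our lower bound does not cover rules with time-varying coefficients or non-smooth adaptive rules. The main open question is whether such a rule can reach accuracy $\varepsilon$ in $\mathrm{poly}(B,1/\varepsilon)$ stages, uniformly in the number of players. It would also be useful to remove the need to know $B$.

## Appendix A. Auxiliary results

Let $\delta_hf(t)=f(t+h)-f(t)$ and $I_\ell=[2^\ell,2^{\ell+1})$. Put $P_\ell=\sum_{m\in I_\ell}w_mT_m$ and $\nu_\ell=\beta2^{-\ell\beta}$. The sequence $\tilde w_m=w_m\mathbf 1_{m\in I_\ell}$ has sum at most $\nu_\ell$ and total variation at most $2\nu_\ell2^{-\ell}$.

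**Lemma A.1.** *For every $B$-schedule and all $m,h\ge1$:*

*(a) $\|T_mf\|_s\le\sqrt B\,\|f\|_s$ for $s=0,1$.*

*(b) $\|f-T_mf\|_0\le4Bm^s\|f\|_s$ for $0\le s\le1$.*

*(c) $\|P_\ell f\|_1\le2\nu_\ell2^{-\ell}\|f\|_0$.*

*(d) $\|\delta_hT_mf\|_0^2\le4h\,\|f\|_0\|f\|_1$.*

*Proof.* (a) Each sampled value is repeated at most $B$ times. Each nonzero increment of $T_mf$ is a sum of at most $B$ increments of $f$, and these sums are disjoint.

(b) With constant $2B$, the case $s=0$ follows from (a), and the case $s=1$ follows from $t-t_{k(t)-m}\le2Bm$. For general $s$, split $f$ according to whether $m|2\sin(\omega/2)|$ exceeds $1$, and apply one case to each part.

(c) The signal $DP_\ell f$ vanishes between wake-ups. At $t_k$ it equals $\sum_m(\tilde w_m-\tilde w_{m-1})f(t_{k-m})$. Apply Young's inequality.

(d) For real $a,b$, we have $(a-b)^2\le2\big|a|a|-b|b|\big|\le2(|a|+|b|)|a-b|$. Projecting onto the direction of $f(t)-f(s)$ and telescoping gives
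$$|f(t)-f(s)|^2\le2\sum_{s<u\le t}\big(|f(u)|+|f(u-1)|\big)|Df(u)| .$$
So the squared increments of $f$ along any nondecreasing sequence of times sum to at most $4\|f\|_0\|f\|_1$. The map $t\mapsto t_{k(t)-m}$ is nondecreasing, so this applies on each residue class modulo $h$. ∎

Part (d) does not involve $B$. This is why only logarithms of $B$ enter the exponent.

## Appendix B. Convergence to Nash equilibrium

*Proof of Lemma 1.* In this proof, $C$ denotes an absolute constant. Let $P_\ell^0$ be $P_\ell$ for the schedule $t_k=k$, and put $A_\ell=P_\ell^0-P_\ell$. Then $\mathcal D=D^\beta+\sum_{\ell\ge0}A_\ell$. The symbol $(1-e^{-i\omega})^\beta$ has argument at most $\pi\beta/2\le\pi/4$ in absolute value, so
$$\langle D^\beta f,\Lambda f\rangle\ge2^{-1/2}\|f\|_+^2 .$$
It therefore suffices to prove, with $b=\log_2(2B)$, that
$$\Big\|\sum_\ell A_\ell f\Big\|_-\le C\beta b^2\|f\|_+ .\tag{1}$$

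Write $f=\sum_{j\ge0}f_j$, where $f_j$ has frequencies $\pi2^{-j-1}<|\omega|\le\pi2^{-j}$. Set $a_j=2^{-j/2}\|f_j\|_0$. Then $\|f_j\|_1\le\pi2^{-j/2}a_j$ and $\sum_j2^{-j\beta}a_j^2\le\|f\|_+^2$.

Parts (a)–(c) of Lemma A.1, applied to both schedules, give
$$\|A_\ell f_j\|_0+2^\ell\|A_\ell f_j\|_1\le CB\nu_\ell\min\{\|f_j\|_0,\,2^\ell\|f_j\|_1\}\le CB\nu_\ell\,2^{\ell/2}\,2^{-|\ell-j|/2}a_j .$$
We also have $\|\delta_hg\|_0\le\min\{2\|g\|_0,\,h\|g\|_1\}$. Combining these bounds with part (d), we get for all $k\ge0$
$$2^{-k/2}\|\delta_{2^k}A_\ell f_j\|_0\le C\nu_\ell\,a_j\min\big\{1,\ B\,2^{-(|k-\ell|+|\ell-j|)/2}\big\}.$$
Let $\varphi(n)=2^{\beta n/2}\min\{1,B2^{-n/2}\}$. Since $k-2\ell+j\le|k-\ell|+|\ell-j|$, it follows that
$$2^{-k(1-\beta)/2}\|\delta_{2^k}A_\ell f_j\|_0\le C\beta\,\varphi(|k-\ell|+|\ell-j|)\;2^{-j\beta/2}a_j .$$

On the $k$-th frequency band, $|1-e^{i2^k\omega}|^2\ge2$. Hence $\|g\|_-^2\le C\sum_k2^{-k(1-\beta)}\|\delta_{2^k}g\|_0^2$. Summing over $j$ and $\ell$ and using Young's inequality gives
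$$\Big\|\sum_\ell A_\ell f\Big\|_-\le C\beta\,\|f\|_+\sum_{(p,p')\in\mathbb Z^2}\varphi(|p|+|p'|).$$
Since $\beta b\le1$ and $\beta\le1/2$, we have $\varphi(n)\le2$ for $n\le2b$ and $\varphi(n)\le2\cdot2^{-(n-2b)/4}$ otherwise. The last sum is thus $O(b^2)$, which proves (1). ∎

*Proof of Lemma 2.* Here $C$ denotes a quantity bounded by a polynomial in $B$ and $J$. Estimates involving a schedule are made for each player, with that player's diameter, and then summed in squares with the weights $\lambda^i$.

Translate so that $0\in\mathcal X$. Put
$$\chi_t=(1-|t-t_*|/W)_+,\qquad F=\chi X,\qquad\Delta=RW^{-\beta/2}+\varepsilon\sqrt W .$$
Then $\|\chi\|_0\le\sqrt W$ and $\|\chi\|_1=\sqrt{2/W}$. We have
$$\chi Y=\chi E-\mathcal DF+H,\qquad H=\sum_mw_m(\chi-T_m\chi)\,T_mX .\tag{2}$$

*Step 1: monotonicity.* Expanding $\Lambda(\chi X)$ and symmetrizing gives
$$\langle\chi Y,\Lambda F\rangle=\frac12\sum_{s\ne t}\mu_{t-s}\chi_t\chi_s\langle Y_t-Y_s,X_t-X_s\rangle+\sum_t\chi_t\langle Y_t,X_t\rangle\,\Lambda\chi(t).$$
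The first sum is nonnegative. By (2) and Lemma 1,
$$\tfrac12\|F\|_+^2\le\|\chi E\|_0\|F\|_1+\|H\|_-\|F\|_++R\sqrt{2/W}\,\|\chi Y\|_0 .\tag{3}$$

*Step 2: the commutator.* Let $H_\ell$ be the part of $H$ with $m\in I_\ell$. Taking differences in $H_\ell(t)=\sum_j\tilde w_{k(t)-j}(\chi_t-\chi_{t_j})X_{t_j}$ gives
$$|DH_\ell|\le R\sum_m|\tilde w_m-\tilde w_{m-1}|\,|\chi-T_m\chi|+R\nu_\ell|D\chi| .$$
Lemma A.1(b) now yields
$$\|H_\ell\|_0\le CR\nu_\ell\min\{2^\ell,W\}\,W^{-1/2},\qquad\|H_\ell\|_1\le CR\nu_\ell W^{-1/2}.$$
Using $\|g\|_s\le\|g\|_0^{1-s}\|g\|_1^s$ and summing over $\ell$, we obtain
$$\|H\|_-\le CRW^{-\beta/2},\qquad\|H\|_0\le CRW^{1/2-\beta}.$$

*Step 3: the remaining terms.* For $0\le j<J$, the product rule gives $\|\chi\,DX_{\cdot-j}\|_0\le\|F\|_1+JR\|\chi\|_1$. Therefore
$$\|\chi E\|_0\le\tfrac18\|F\|_1+C\Delta,\qquad\text{and also}\qquad\|F\|_1\le\sqrt2\,\|F\|_+ .$$
Next apply Lemma A.1(b) with $s=(1+\beta)/2$ for $m\le W$, and with $s=0$ for $m>W$. This gives
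$$\|\mathcal DF\|_0\le C\big(W^{(1-\beta)/2}\|F\|_++RW^{1/2-\beta}\big).$$
By (2), the last term of (3) is at most $C\Delta(\|F\|_++\Delta)$. So (3) becomes
$$\tfrac12\|F\|_+^2\le\tfrac14\|F\|_+^2+C\Delta(\|F\|_++\Delta),$$
and hence $\|F\|_+\le C\Delta$.

*Step 4: the pointwise bound.* By Fourier inversion and Cauchy–Schwarz, each player satisfies
$$|F^i_t-F^i_s|\le C|t-s|^{\beta/2}\|F^i\|_+ .$$
Since $\sum_mw_m(2Bm)^{\beta/2}\le C$, we get $|\mathcal DF(t_*)|\le C\Delta$. Moreover,
$$|H(t_*)|\le R\sum_mw_m\min\{1,2Bm/W\}\le C\Delta,\qquad|E_{t_*}|\le\|\chi E\|_0\le C\Delta .$$
The claim follows from (2). ∎

*Proof of Theorem 1.* Put $X_t=X_0$ for $t<0$. For $t\ge B$, every player has moved at least once. The projection step then gives $\eta v^i_{k(t)}-\mathcal DX^i_t\in\mathrm{NC}(X_t^i)$.

Take $\mathcal M=\mathrm{NC}-\eta V$ and $E^i_t=\eta(v^i_{k(t)}-V^i(X_t))$. Each observation is at most $B$ stages old, so
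$$|E^i_t|\le\eta\sum_{j=0}^{B-1}|V^i(X_{t-j})-V^i(X_{t-j-1})| .$$
By Minkowski's inequality, $|E_t|\le\eta L\sum_{j<B}|DX_{t-j}|$. Lemma 2 applies with $J=B$, $\varepsilon=0$, $t_*=t$ and $W=t-B+1\ge t/B$. Since $\eta\,\mathrm{res}(X_t)\le|Y_t|$, the theorem follows. ∎

If the observations up to some stage $t'$ are arbitrary, the same proof gives the bound with $t-t'$ in place of $t$.

## Appendix C. The lower bound

*Proof of Lemma 3.* All $O(\cdot)$ constants in this proof are absolute.

*Step 1: the closed loop.* A player who starts at $0$ and observes $v_k=-a(x_{k-1}-r(t_k-1))$ plays
$$\mathcal Sr(t)=\sum_{m\ge1}s_m\,r(t_{k(t)+1-m}-1),$$
where $r$ vanishes at negative times. If $\|U\|\le1/2$, the game $A=a(I-U)$ belongs to $\mathcal G_\kappa$. Started at $0$, with a finitely supported perturbation $f$, its trajectory solves $X=\mathcal S(UX+f)$.

Take synchronous schedules, let $f$ be a unit impulse, and let $U$ be multiplication by $u\in\mathbb C$ on $\mathbb R^2$. Stability shows that $S_a/(1-uS_a)$ is analytic on the unit disc whenever $|u|\le1/2$. The choice $u=0$ shows that $S_a$ is analytic. If $|S_a(z)|\ge2$ at some point, the choice $u=1/S_a(z)$ would create a pole. So $|S_a|\le2$, and convolution with $(s_m)$ has norm at most $2$ on $\ell^2$.

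Put
$$\Phi_n=\sum_{m\le n}s_m,\qquad\sigma_H=\frac1H\sum_{n=0}^{H-1}\Phi_n .$$
The $\ell^2$ bound gives $\sum_{n<H}|\Phi_n|\le2H$. In particular, $|\sigma_H|\le2$.

*Step 2: there is no growing mode.* Consider $P$-periodic $B$-schedules on $\mathbb Z$ and a matrix with $\|U\|\le1/2$. We claim that no nonzero two-sided signal satisfies
$$r=U\mathcal Sr,\qquad r(t+P)=\zeta\,r(t),\qquad\zeta>1 .\tag{4}$$
Group the stages into blocks of length $P$. Then $U\mathcal S$ is a causal convolution with bounded matrix coefficients, so its generating function $\Gamma(z)$ is analytic on the disc.

For any $f$ supported on the first block, the causal solution of $r=U\mathcal Sr+f$ grows subexponentially, by stability. Thus $I-\Gamma(z)$ is onto, hence invertible, for $|z|<1$. But the first block of a solution of (4) would lie in the kernel of $I-\Gamma(1/\zeta)$. This proves the claim.

*Step 3: the response to a burst.* Set
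$$M=Q^{j-6},\qquad G=Q^{22},\qquad P=MG,\qquad\bar H=MQ^8,\qquad u_0=2\bar H/G\in\mathbb N .$$
For $0\le n<\bar H$, a player of *type $n$* wakes at every multiple of $G$. After each multiple of $P$, the player also wakes at the first $n$ stages that are not multiples of $G$. We feed this player the input
$$r(t)=e^{Qt/P}\rho(t),\qquad\rho(t)=\sum_{k=1}^{Q^2}\frac{\cos(2\pi kt/P)}{Q+k}.$$
The peak $\rho_0=\rho(0)$ lies in $[\log Q,\log(Q+1)]$. Bounding the derivative gives $r(t)=\rho_0+O(Q^{-12})$ for $-1\le t\le2\bar H$.

Let $y^n=\mathcal Sr$ be the output of type $n$. It satisfies $y^n(t+P)=e^Qy^n(t)$. We claim that there is a function $\psi$, independent of $H$, such that for $MQ^5\le H\le\bar H$,
$$\frac1P\sum_{t=0}^{P-1}\Big|\frac1H\sum_{n<H}y^n(t)-\psi(t)-\rho_0\sigma_H\Big|=O(Q^{-5/2}\log Q).\tag{5}$$

First consider $0\le t<2\bar H$, where we set $\psi=0$. The inputs read up to stage $2\bar H$ have $\ell^2$ norm $O(\rho_0\sqrt{\bar H})$, and each output is held for at most $G$ stages. Hence $\sum_{0\le t<2\bar H}|y^n(t)|=O(\rho_0\bar H\sqrt G)$. These stages contribute $O(\rho_0Q^{-3})$ to (5).

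For the other stages, put $g_u=r(uG-1)$. Compare the sequence of inputs read before stage $P$ with the ideal sequence
$$\dots,\ g_{-2},\ g_{-1},\ \underbrace{\rho_0,\dots,\rho_0}_{n},\ g_0,\ \dots,\ g_{M-1}.$$
Aligned at their ends, the two sequences differ in only two places:

- At the $u_0+1+n\le3\bar H$ wake-ups in $[0,2\bar H]$, each entry differs by $O(Q^{-12})$.
- At wake-ups before stage $2\bar H-P$, both sequences have $\ell^2$ norm $O(\rho_0\sqrt{\bar H}\,e^{-Q/2})$.

Their difference therefore has norm $O(\sqrt M\,Q^{-8})$. For $2\bar H\le t<P$, we may thus replace $y^n(t)$ by the ideal output upon reading $g_u$, where $u=\lfloor t/G\rfloor$. This changes (5) by $O(Q^{-8})$. The ideal output is
$$\Big[\sum_{m=1}^{u+1}s_mg_{u+1-m}-\rho_0\Phi_{u+1}\Big]+\rho_0\Phi_{u+1+n}+\sum_{l\ge1}s_{u+1+n+l}\,g_{-l}.$$
Let $\psi(t)$ be the bracket, and put $\bar s_m=H^{-1}\sum_{n<H}s_{m+n}$. Averaging over $n<H$ gives
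$$\psi(t)+\rho_0\sigma_H+\rho_0\sum_{m=1}^{u+1}\bar s_m+\sum_{l\ge1}\bar s_{u+1+l}\,g_{-l}.$$
By Step 1, $\|\bar s\|_{\ell^2}\le2/\sqrt H$. Also $|g_{-l}|\le\rho_0e^{-Ql/M}$. By Cauchy–Schwarz, the last two terms are $O(\rho_0\sqrt{M/H})$. This proves (5).

*Step 4: closing the loop.* We show that
$$|\sigma_H-\sigma_{H'}|\le28/\log Q\qquad\text{for }H,H'\in[MQ^5,MQ^8].\tag{6}$$
Suppose not. Form a list of types $n_\omega$ by concatenating $0,\dots,H-1$ and $0,\dots,H'-1$. Give the first part weights $\pi_\omega=1/(2H)$ and signs $\epsilon_\omega=1$. Give the second part weights $1/(2H')$ and signs $-1$.

Let $y=\sum_\omega\epsilon_\omega\pi_\omega y^{n_\omega}$, so that $\psi$ cancels. The signal $\tilde y(t)=e^{-Qt/P}y(t)$ is $P$-periodic. By (5), for $|k|\le Q^2$ its $k$-th normalized Fourier coefficient has modulus at least
$$\frac{\rho_0|\sigma_H-\sigma_{H'}|}{2}\cdot\frac{1-e^{-Q}}{P\,|1-e^{-(Q+2\pi ik)/P}|}-O(Q^{-5/2}\log Q)\ \ge\ \frac2{Q+|k|}-o(Q^{-2})\ \ge\ \frac1{Q+|k|}.$$
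Here we used $|1-e^{-w}|\le|w|$ for $\mathrm{Re}\,w\ge0$.

The coefficients of $\rho$ equal $1/(2(Q+|k|))$ for $1\le|k|\le Q^2$, and the others vanish. Hence $\rho=\theta*\tilde y$ for a real kernel $\theta$ on $\mathbb Z/P\mathbb Z$ whose convolution operator has norm at most $1/2$.

Now take one player for each pair $(\omega,p)$ with $0\le p<P$. This player has the schedule of type $n_\omega$, delayed by $p$ stages. Define
$$U_{(\omega,p),(\omega',p')}=\sqrt{\pi_\omega\pi_{\omega'}}\;\epsilon_{\omega'}\,\theta_{p'-p},\qquad r^{\omega,p}(t)=\sqrt{\pi_\omega}\,e^{Qp/P}\,r(t-p).$$
Since $\sum_\omega\pi_\omega=1$, we have $\|U\|\le1/2$. On input $r^{\omega,p}$, player $(\omega,p)$ outputs $\sqrt{\pi_\omega}\,e^{Qp/P}y^{n_\omega}(t-p)$. Applying $U$ to these outputs gives
$$\sqrt{\pi_\omega}\,e^{Qt/P}\sum_{p'}\theta_{p'-p}\,\tilde y(t-p')=\sqrt{\pi_\omega}\,e^{Qt/P}\rho(t-p)=r^{\omega,p}(t).$$
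This is a solution of (4) with $\zeta=e^Q$, a contradiction. So (6) holds.

*Step 5: from Cesàro means to $S_a$.* For $0<z<1$,
$$S_a(z)=\sum_{H\ge1}(1-z)^2Hz^{H-1}\,\sigma_H .$$
The weights form a probability distribution with mean at most $2/(1-z)$. For $z$ in the stated interval, $1/(1-z)\in[MQ^6,MQ^7]$. The distribution then gives mass at most $Q^{-2}$ to $H<MQ^5$, and at most $2/Q$ to $H>MQ^8$. The lemma follows from (6) and $|\sigma_H|\le2$. ∎

*Proof of Theorem 2.* Take $Q=\lfloor B^{1/22}\rfloor$. For $1\le m\le\log_2(\kappa/2)$, let $z_m$ be the first point of $[0,1)$ at which $S_{2^{-m}}=1/2$, or $1$ if there is none. Put $\tau_m=-\log(1-z_m)$.

The definition of $S_a$ gives
$$S_a\,(1+S_{a/2})=2S_{a/2}.\tag{7}$$
Suppose that $z_{m+1}<1$. By (7), $S_{2^{-m}}(z_{m+1})=2/3$. Since $S_a(0)=0$, we have $z_m<z_{m+1}$, and $S_{2^{-m}}$ increases by $1/6$ between these two points.

Cauchy's estimate $|S_a'(z)|\le2/(1-z)$ gives $\tau_{m+1}-\tau_m\ge1/12$. So $\tau_m\ge28\log Q$ for $m\ge m_0:=\lceil336\log Q\rceil+1$. For such $m$, Lemma 3 gives
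$$\frac16\le\Big(\frac{\tau_{m+1}-\tau_m}{\log Q}+2\Big)\frac{30}{\log Q}.$$
For large $Q$, we conclude that
$$\tau_m\ge(m-m_0)\log^2Q/200 .\tag{8}$$

In the one-player game $V(x)=-ax$ with $X_0=1$ and a move at every stage, we have $X_t=1-\Phi_t$. Thus $(1-z)\sum_tX_tz^t=1-S_a(z)$.

(a) Take $m=\lfloor\log_2(\kappa/2)\rfloor$ and $a=2^{-m}$. For $C$ large, $m\ge2m_0$. Put $T=\exp(m\log^2Q/400)$ and $z=1-1/T$. By (8), $z\le z_m$, so $(1-z)\sum_tX_tz^t\ge1/2$.

Since $\sum_{t<n}|X_t|\le3n$, the terms with $t<\lfloor T/12\rfloor$ contribute at most $1/4$. Hence $X_t\ge1/4$ for some $t\ge\lfloor T/12\rfloor\ge\kappa^{c\log^2B}$.

(b) We may assume $0<\gamma\le1/2$, since the bound we obtain is below $1/2$ for large $B$. Then $1-S_{1/2}(z)=O((1-z)^\gamma)$. By (7), $(1-S_a)/S_a$ doubles when $a$ is halved. So every $S_{2^{-m}}$ tends to $1$ as $z\to1$, and $z_m<1$.

At $z_m$, we have $(1-S_{1/2})/S_{1/2}=2^{1-m}$. Hence $2^{-m}=O(e^{-\gamma\tau_m})$. Letting $m\to\infty$ in (8) gives $\gamma\le200/\log^2Q$. ∎

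*Proof of Corollary 1.* The upper bound on $\gamma_*$ is Theorem 2(b).

For the lower bound, run (SALT) without constraints in a game of $\mathcal G_\kappa$, with observations altered up to stage $t'$. Let $b_t=\max_{s\le t}|X_s|$, which we may assume is positive. Restricting actions to $[-2b_t,2b_t]$ does not change the trajectory up to stage $t$. The remark after the proof of Theorem 1 then gives, for $t\ge t'+B$,
$$|X_t|/\kappa\le|AX_t|\le4(2B)^C\sqrt N\,b_t\,(t-t')^{-\beta/2}.$$
So $|X_t|\le b_t/2$ for large $t$, and $b_t$ is eventually constant. Hence $|X_t|=O(t^{-\beta/2})$. ∎

## Appendix D. Payoff-based analysis

Let $r=q+5$. Epoch $e$ has $e^{r-1}$ wake-ups and ends at wake-up number $(1+o(1))e^r/r$. Constants in this appendix may depend on the problem data.

**Lemma D.1.** *(a) In the unilateral setting, let $\bar u_e$ be the average payoff function over epoch $e$. Then $\mathbb E|\hat v_e-\nabla\bar u_e(x_{e-1})|^2=O(e^{-2})$.*

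*(b) In a game, let $\bar V_e$ be the average of $V^i$ over the pivot profiles in force at the start of player $i$'s probes in epoch $e$. Then $\hat v_e=\bar V_e+O(e^{-1/2})$ almost surely.*

*Proof.* Let $\bar U_j$ be the average reward *generated* during probe $j$. Only $O(e^{\alpha r})$ rewards cross either end of the probe, and $q-\alpha r\ge2$. Hence $\hat U_j=\bar U_j+O(e^{-2})$. Up to an error $O(1/e)$, $\hat v_e$ is therefore the average of the $e^4$ vectors
$$\xi_j=(ne/\varrho)\,\bar U_jZ_j,\qquad|\xi_j|=O(e).$$

In a game, the players' epoch indices at any stage agree up to a constant factor. So another player's pivot changes during only $O(1)$ probes of the epoch. These probes contribute $O(e^{-3})$, and we discard them.

For any remaining probe, condition on the player's earlier directions and on all directions of the other players. Then $\bar U_j$ is a fixed smooth function evaluated at the probe's action, and $Z_j$ is still uniform. By Taylor's formula, the conditional mean of $\xi_j$ is that function's gradient at the pivot, up to $O(1/e)$. In a game, the other players' actions are also within $O(1/e)$ of their pivots.

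What remains is an average of at most $e^4$ martingale differences of size $O(e)$, normalized by $e^4$. Its second moment is $O(e^{-2})$, which proves (a). By Azuma's inequality, it exceeds $e^{-1/2}$ with probability $O(\exp(-ce))$. Part (b) follows from the Borel–Cantelli lemma. ∎

*Proof of Theorem 3(a).* Fix a benchmark $x$ and let $\phi_e=\frac12|x_e-x|^2$. The projection inequality gives
$$\eta_e\langle\hat v_e,x-x_e\rangle\le\sum_mw_m\big(\phi_{e-m}-\phi_e-\tfrac12|x_e-x_{e-m}|^2\big).$$
Put $\Psi_e=\sum_{j=1}^e\sum_mw_m(\phi_{j-m}-\phi_j)$. Since $w_1=\beta$, Young's inequality yields
$$\langle\hat v_e,x-x_{e-1}\rangle\le\frac{\Psi_e-\Psi_{e-1}}{\eta_e}+\frac{\eta_e|\hat v_e|^2}{2\beta}.$$
Telescoping shows that $|\Psi_e|=O\big(\sum_mw_m\min\{m,e\}\big)=O(e^{1-\beta})$.

By concavity and Lemma D.1(a), the mean regret in epoch $e$ is at most
$$e^{r-1}\big(\mathbb E\langle\hat v_e,x-x_{e-1}\rangle+O(1/e)\big),$$
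and $\mathbb E|\hat v_e|^2=O(1)$. Let $\bar e=\Theta(T^{1/r})$ be the number of completed epochs. The sequence $e^{r-1}/\eta_e$ is increasing, so summation by parts gives
$$\overline{\mathrm{Reg}}(T)=O\big(\bar e^{\,r-7\beta/8}+\bar e^{\,r-\beta/8}+\bar e^{\,r-1}\big)=O(T^{1-\gamma}).$$
The last term also covers the unfinished epoch. ∎

*Proof of Theorem 3(b).* Work on the event of Lemma D.1(b). Fix a large stage $t$ and put $\bar e=(rt)^{1/r}$. Within $o(t)$ stages of $t$, every player's epoch index lies between $(1-o(1))B^{-1/r}\bar e$ and $(1+o(1))\bar e$. Each such epoch therefore lasts between $\bar e^{\,r-1}/(2B)$ and $2B\bar e^{\,r-1}$ stages.

Divide time into slots of $\lfloor\bar e^{\,r-1}/(2B)\rfloor$ stages, with slot $0$ ending at $t$. Let $\tilde X_\sigma$ be the pivot profile at the end of slot $\sigma$. Set
$$B'=6B^2,\qquad J=2B',\qquad W=\lceil\sqrt{\bar e}\,\rceil .$$
The slots with $|\sigma|\le W+2J$ span $o(t)$ stages. In this range, each player changes pivot at most once per slot and at least once every $B'$ slots. Reassign each player's earlier and later pivots to consecutive slots. This produces two-sided $B'$-schedules without changing any player's sequence of pivots.

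Let $\eta^i$ be player $i$'s latest step-size at slot $0$. The operator $\mathcal M=\mathrm{NC}-(\eta^iV^i)_i$ is monotone for the weights $\lambda^i\bar e^{-\beta/8}/\eta^i$, which are within constant factors of $\lambda^i$. For $|\sigma|<W$, the projection step gives
$$E_\sigma-\mathcal D\tilde X_\sigma\in\mathcal M(\tilde X_\sigma),\qquad E^i_\sigma=\eta_e\hat v_e-\eta^iV^i(\tilde X_\sigma),$$
where $x_e$ is player $i$'s current pivot.

In this window, $\eta_e-\eta^i=O(\bar e^{-1/2})$. Every pivot profile in force during epoch $e$ is within $\sum_{j<J}|D\tilde X_{\sigma-j}|$ of $\tilde X_\sigma$. Lemma D.1(b) therefore gives
$$|E_\sigma|\le O(\bar e^{-1/2})+O(\bar e^{-\beta/8})\sum_{j<J}|D\tilde X_{\sigma-j}| .$$
For large $t$, Lemma 2 applies and yields $|Y_0|=O(\bar e^{-\beta/4})$. Dividing by the step-sizes, we get
$$\mathrm{res}(\tilde X_0)=O(\bar e^{-\beta/8})=O(t^{-\gamma}).$$

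The played profile $X_t$ is within $O(1/\bar e)$ of $\tilde X_0$, and the gap is Lipschitz. Hence $\mathrm{Gap}(X_t)=O(t^{-\gamma})$. Under DSC the gap has a unique zero in the compact set $\mathcal X$, so $X_t$ converges to it. ∎
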